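# The Local Complexity of Robust Multiclass Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust inference, an adversary replaces an input by one of at most $\alpha$ corrupted versions, and a learner who sees only the result must predict which of $k$ labels the original had. Feige, Mansour and Schapire gave a local algorithm that attains a $1-\delta$ fraction of the optimal accuracy in time $\exp(O(k^2\log^2(\alpha\beta)/\delta^2))$, where $\beta$ bounds the number of preimages of a corrupted input. We reduce the time to $\beta\,\alpha^{O(\log k/\delta)}$. We also prove that $\alpha^{\Omega(\log k/\delta)}$ probes are necessary when $k\ge 8$, $\delta$ is small and $\alpha\ge \mathrm{poly}(k/\delta)$, so the exponent is optimal jointly in $k$ and $\delta$. If the goal is instead an error within a factor $1+\delta$ of the optimum, then time $\beta\,\alpha^{O(1/\delta)}$ suffices for any number of labels, and this exponent is optimal as well. When the learner can sample a preimage of a corrupted input, the factor $\beta$ disappears from both bounds.

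## 1. Introduction

Imagine a filter that routes each incoming message to one of many folders. A sender who wants a message misrouted has a small repertoire of disguises, such as blanking out one of several parts of the text. The filter sees only the disguised message, which may have come from a great many originals. It must decide quickly, although its best decision depends on how it would treat every other message.

Feige, Mansour and Schapire (2018) model this task as a zero-sum game between a learner and an adversary. They show that the learner can play almost optimally using a *local* algorithm, whose cost does not depend on the size of the domain. That cost is nevertheless exponential in the number of labels $k$. Even for three labels, it is quasi-polynomial in the number $\alpha$ of corruptions and the number $\beta$ of preimages.

In this paper we determine how much of this cost is necessary.

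| Guarantee | Radius | Time | Probe lower bound |
|---|---|---|---|
| $(1-\delta)\times$ optimal accuracy (Feige et al., 2018) | $O(k^2\log(\alpha\beta)/\delta^2)$ | $\exp(O(k^2\log^2(\alpha\beta)/\delta^2))$ | |
| $(1-\delta)\times$ optimal accuracy (this paper) | $O(\log k\log\alpha/\delta)$ | $\beta\,\alpha^{O(\log k/\delta)}$ | $\alpha^{\Omega(\log k/\delta)}$ |
| $(1+\delta)\times$ optimal error (this paper) | $O(\log\alpha/\delta)$ | $\beta\,\alpha^{O(1/\delta)}$ | $\alpha^{\Omega(1/\delta)}$ |

The upper bounds are Theorem 5 and hold for all values of the parameters. The lower bounds, with their parameter ranges, are Theorem 8 and Corollary 9. The last row also applies to an additive loss of $\delta$ in accuracy. So the number of labels plays no role in additive approximation, while it provably does in multiplicative approximation of the accuracy.

The earlier algorithm works on a hypergraph of confusable inputs, whose degree can be exponential in $k$. Ours avoids this hypergraph. Each input bids for its own label, and a corrupted input is labeled in proportion to the bids it receives. A suitable bidding rule converges quickly, and its outcome can be sampled exactly without computing any bid. For the lower bound, we construct instances in which good predictions require uncovering $\Theta(\log k/\delta)$ hidden layers, each of which multiplies the cost by a power of $\alpha$.

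### Related work

The closest work is Feige et al. (2018), whose main theorem we improve. It extends Feige et al. (2015), who reduce the two-label game to bipartite matching and vertex cover. Dai et al. (2023) and García Trillos et al. (2022) study the optimal multiclass robust loss through global optimization problems.

General packing and covering algorithms can be run on the hypergraph of Feige et al. For rank $r$ and degree $\Delta$, Kuhn et al. (2006) use $O(\log r\log\Delta/\delta^4)$ rounds, and Li et al. (2024) use $O(r\log\Delta/\delta^2)$. Simulating either by exploring a neighborhood (Parnas and Ron, 2007) again takes quasi-polynomial time. Diakonikolas and Kornowski (2026) need only $\tilde O(1/\delta)$ iterations, but their bound grows with the size of the program.

For unweighted bipartite matching, Cohen and Roghani (2026) obtain $\Delta^{O(1/\delta)}$ probes by sampling the iterates of a deterministic method exactly, using rejection sampling and Bernoulli factories. Our sampler is an instance of their paradigm, and its selection step is a form of the Bernoulli race of Dughmi et al. (2017). The method being sampled is different. Theirs is an area-convex extragradient method for matching, whereas ours handles any number of labels and arbitrary input weights. It combines proportional allocation (Kelly, 1997) with a power-law analogue of multiplicative weights.

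Behnezhad et al. (2023) prove a $\Delta^{\Omega(1/\delta)}$ lower bound for matching. From them we take the ideas of joining layers by rare edges and of adding misleading neighbors. The additional factor $\log k$ in our exponent comes from layers of geometrically decreasing size. Our analysis measures Hellinger distance per query, an idea due to Ben-David and Blais (2020).

## 2. The inference model

We use the model of Feige et al. (2018). There are finite sets $\mathcal X$ and $\mathcal Z$ of uncorrupted and corrupted inputs, a distribution $D$ on $\mathcal X$, and a target $f:\mathcal X\to\{1,\dots,k\}$. The adversary may replace $x$ by any $z\in\rho(x)$, where $1\le|\rho(x)|\le\alpha$ and $|\rho^{-1}(z)|\le\beta$. We assume $\alpha,k\ge2$, and we discard inputs of probability zero and corrupted inputs with no preimage.

A hypothesis $h$ assigns to each $z$ a distribution $h(z)$ over labels. Define
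$$a_h(x)=\min_{z\in\rho(x)}h(z)(f(x)),\qquad \mathrm{acc}(h)=E_{x\sim D}[a_h(x)],\qquad \mathrm{err}(h)=1-\mathrm{acc}(h).$$
Let $\mathrm{acc}^*=\max_h\mathrm{acc}(h)$ and $\mathrm{err}^*=1-\mathrm{acc}^*$. Random guessing shows that $\mathrm{acc}^*\ge1/k$.

A *local algorithm* is a randomized procedure that receives $z$, makes probes, and outputs a label. The law of its output is its hypothesis $h(z)$. A probe of $x$ returns $f(x)$, $D(x)$ and $\rho(x)$, and a probe of $z$ returns $\rho^{-1}(z)$. The *radius* is measured in the bipartite graph that joins each $x$ to $\rho(x)$.

Our algorithms access $\rho^{-1}(z)$ only through *posterior samples*, that is, draws of $x\in\rho^{-1}(z)$ with probability proportional to $D(x)$. We count an arithmetic operation, a random draw, or a posterior sample as one *step*. A posterior sample can be produced with $\beta+1$ probes in time $O(\beta)$.

## 3. Efficient local algorithm

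### 3.1. Informal overview

In each round, every $x$ chooses a budget and divides it among its corruptions. View the probability that $z$ gives to the label of $x$ as the *price* that $x$ faces at $z$. Spending an amount $v$ at price $g$ buys $v/g$ units.

Each $x$ pursues two goals. The first is to spend, on average, no more than the average price at any of its corruptions. Its accuracy under the averaged hypothesis is then at least its spending. The second is to buy about one unit per round. By duality, this forces the total spending to be at least about $\mathrm{acc}^*$.

To meet both goals, $x$ keeps a *reserve* for each $z$, which records its savings relative to the price at $z$. It bids mostly where its reserve is low.

### 3.2. A distributed algorithm

Fix $q=\lceil\log_2\alpha\rceil$ and $\eta=1/2000$. A pair $(x,z)$ always satisfies $z\in\rho(x)$.

**Algorithm BID:**

1. Parameters: an integer $T\ge1$ and $0<\lambda\le1$.
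2. Set $s_0(x,z)=\lambda$ for every pair.
3. For $t=0,\dots,T-1$:

   (a) Every $x$ computes its shares, budget and bids:
   $$p_t(x,z)=\frac{s_t(x,z)^{-q-1}}{\sum_{z'}s_t(x,z')^{-q-1}},\qquad b_t(x)=\sum_zp_t(x,z)s_t(x,z),\qquad w_t(x,z)=D(x)b_t(x)p_t(x,z).$$

   (b) Let $W_t(z)$ be the sum of the bids at $z$, and let $W_t(z,y)$ be the part coming from inputs with label $y$. Set $h_t(z)(y)=W_t(z,y)/W_t(z)$ and $g_t(x,z)=h_t(z)(f(x))$.

   (c) Update the reserves:
   $$s_{t+1}(x,z)=s_t(x,z)+\frac\eta q\,b_t(x)\phi_t(x,z),\qquad\text{where } \phi_t(x,z)=\frac{g_t(x,z)-b_t(x)}{g_t(x,z)+b_t(x)}.$$
4. Output $\bar h=\frac1T\sum_{t<T}h_t$.

A bar always denotes an average over $0\le t<T$, and we drop arguments when they are clear. Define
$$\theta=\frac{2q}{\eta T},\qquad m_t(x)=\Big(\frac1{|\rho(x)|}\sum_zs_t(x,z)^{-q}\Big)^{-1/q}.$$

**Proposition 1** *All reserves are positive, and $\min_zs_t(x,z)\le b_t(x)\le m_t(x)\le2\min_zs_t(x,z)$.*

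**Proof** Suppose the reserves at time $t$ are positive. Then so are the bids and prices, and $|\phi_t|<1$. The first inequality holds because $b_t$ is an average of reserves. By Jensen's inequality the mean of $s_t^{-q-1}$ over $\rho(x)$ is at least $m_t^{-q-1}$, so $b_t=\sum_z s_t^{-q}/\sum_z s_t^{-q-1}\le m_t$. Keeping only the largest term in the definition of $m_t$ gives $m_t\le\alpha^{1/q}\min_z s_t\le2\min_z s_t$. Consequently
$$s_{t+1}=s_t(1+u_t/q),\qquad\text{where } u_t=\eta\phi_tb_t/s_t\text{ satisfies }|u_t|\le2\eta, \tag{1}$$
and the next reserves are positive. ■

### 3.3. Near optimality

The next lemma says that every input nearly meets its two goals.

**Lemma 2** *For every $x$ and every $z\in\rho(x)$,*
$$\bar b(x)+\theta\,(s_T(x,z)-\lambda)\le\bar g(x,z), \tag{2}$$
$$\frac1T\sum_{t<T}\sum_{z'}\frac{b_t(x)p_t(x,z')}{g_t(x,z')}\ge1-\theta\ln\frac{m_T(x)}\lambda. \tag{3}$$

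**Proof sketch** Inequality (2) follows by summing the updates. For (3) we follow the potential $\ln\sum_zs_t^{-q}$. The convexity of $1/g$ pays for the second-order term, which is why $\eta$ can be a constant. Complete versions of all sketched proofs are in Appendix A. ■

**Theorem 3** *The output of BID satisfies the following.*

*(a) If $\lambda\le\mathrm{acc}^*$, then $\mathrm{acc}(\bar h)\ge(1-\theta\ln(2/\lambda))\,\mathrm{acc}^*$.*

*(b) If $\lambda=1$, then $E_{x\sim D}\big[(1-a_{\bar h}(x)-\theta)_+\big]\le(1+\theta)\,\mathrm{err}^*$.*

**Proof sketch** Weighting (3) by an optimal hypothesis bounds the total spending from below. Inequality (2) then converts spending into accuracy. ■

### 3.4. From distributed to local algorithm

Computing $\bar h(z)$ by exploring its neighborhood takes $(\alpha\beta)^{O(T)}$ probes. A prediction needs only one sample from $\bar h(z)$, and this is much cheaper.

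**Lemma 4** *Given $z$, one can draw a label with law exactly $\bar h(z)$ in $2^{O(T)}\alpha^2/\lambda$ expected steps, within radius $2T$.*

**Proof sketch** A bid changes by at most a constant factor in a round. We sample according to the bids of round $t$ by passing a posterior sample through $t$ rejection tests, cheapest first. The tests need only bounded unbiased estimates of the changes, which we generate recursively. ■

We can now state our main upper bound.

**Theorem 5** *For every $0<\delta<1$ there are local algorithms with the following worst-case guarantees.*

*(a) Accuracy at least $(1-\delta)\,\mathrm{acc}^*$, with radius $O(\log k\log\alpha/\delta)$ and $\alpha^{O(\log k/\delta)}$ steps.*

*(b) Error at most $(1+\delta)\,\mathrm{err}^*$, with radius $O(\log\alpha/\delta)$ and $\alpha^{O(1/\delta)}$ steps.*

*The hidden constants are absolute. If posterior samples are implemented by probes, the time and the number of probes are at most $O(\beta)$ times the number of steps.*

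**Proof sketch** For (a) we sample from $\bar h$ with $\lambda=1/k$. For (b) we take $\lambda=1$, draw many samples, and move a $2\theta$ fraction of them to the most frequent label. This removes the additive $\theta$ in Theorem 3(b). ■

## 4. A matching lower bound

### 4.1. Informal overview

The inputs form a chain of about $1/\delta$ groups. Each group has about $\log k$ hidden levels, whose sizes halve from one level to the next. A near-optimal hypothesis must favor the top level of the last group.

A level can be told apart from the higher ones only through its rare edges to the level below. The bottom level of a group can be recognized only through the top levels of the previous group. An algorithm must therefore work through every level of every group.

### 4.2. The set-up

Let $k=2^{n+1}$ with $n\ge2$, let $\delta$ be below a small absolute constant, and let $\alpha\ge(k/\delta)^{10}$. Put
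$$G=\lfloor1/(10\delta)\rfloor,\qquad d=\lfloor\alpha/3\rfloor,\qquad\gamma=1/\lfloor\alpha^{1/5}\rfloor,$$
so that $k\gamma=O(\delta^2)$. A *type* $(j,i)$ consists of a *group* $j\in\{1,\dots,G\}$ and a *level* $i\in\{0,\dots,n\}$. Let $\pi(i)=2^{-i-1}$ for $i<n$, and $\pi(n)=2^{-n}$.

**Patterns.** A corrupted input has $k$ *slots*, one per label. Its *pattern* assigns a type to each slot. Corrupted inputs come in *families*. A random pattern of a family is a uniformly random arrangement of the following types.

- *Inner family $j$*, for $j\le G$, has $k\pi(i)$ slots of type $(j,i)$ for each $i$.
- *Link family $j$*, for $j<G$, has $k\pi(i)/2$ slots of type $(j,i)$ for each $i\le n-2$. The other slots depend on the *kind* of the pattern, chosen by a fair coin.
  - Kind I has two slots of type $(j,n)$ and $k/2$ slots of type $(j+1,0)$.
  - Kind II has two slots of type $(j,n-1)$ and $k\pi(i)$ slots of type $(j+1,i)$ for each $i\ge1$.

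Every pattern has exactly two slots of level $n$. In each family, the group of a given slot is uniform among the family's groups, and its level independently has law $\pi$.

**Members.** Each slot has $d$ *members*, which will be its preimages. A random member of a slot of type $(j,i)$ lies in group $j$. It has each level $l<i$ with probability $\gamma$. If $i\le n-2$, it has level $i+1$ with probability $\gamma^3$. With the remaining probability it has level $i$.

A random *incidence* of a family consists of a random pattern, a uniform label $y$, and the type $a$ of a random member of slot $y$. The level of $a$ has the same law $\tilde\pi$ in all families and groups, and $\tilde\pi(i)=(1\pm O(n\gamma))\pi(i)$.

**The instance.** The random *profile* of a corrupted input consists of a pattern and $d$ independent member types for each slot. The random profile of an uncorrupted input consists of:

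- a uniform label $y$;
- an independent type $a$, with uniform group and with level drawn from $\tilde\pi$;
- for each family involving that group, $d$ independent patterns drawn from the family's incidence law conditioned on $(y,a)$.

Take $N$ uncorrupted inputs per group, $N/k$ corrupted inputs per inner family, and $2N/k$ per link family, with each profile occurring in exact proportion to its probability. All probabilities are rational, so this is possible for infinitely many $N$.

Each pattern listed by an uncorrupted input, and each member listed by a corrupted input, is a half-edge marked by (family, pattern, $y$, $a$). Every mark occurs equally often on the two sides. Match the half-edges of each mark uniformly at random, and let $z\in\rho(x)$ when some edge joins them. Then $|\rho(x)|\le3d\le\alpha$ and $\beta\le kd$.

All inputs receive random names, and lists are sorted by name. Finally, $D(x)$ is proportional to a weight $c$, which is $2/3$ on type $(1,0)$, is $4/3$ on the other types of group 1, and is $1$ elsewhere.

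### 4.3. Optimality

Write $\bar a_{j,i}$ for the average of $a_h$ over the inputs of type $(j,i)$.

**Lemma 6** *In every such instance, if $\mathrm{acc}(h)\ge(1-\delta)\,\mathrm{acc}^*$ then $\bar a_{G,n}-\bar a_{G,n-1}\ge1/4$.*

**Proof sketch** To gain from the weights, $h$ must neglect level 0 of group 1. The inner family then forces it to favor level $n$. The link family forces it to neglect level 0 of the next group, and so on along the chain. ■

**Lemma 7** *Run an algorithm with at most $Q$ probes on the random instance, starting from a uniformly random input of type $(G,n)$, or from one of type $(G,n-1)$. As $N\to\infty$, the two output laws have total variation distance at most $\sqrt{2Q}\,(8\gamma)^{G(n-1)/4}+o(1)$.*

**Proof sketch** The algorithm sees a random tree. By induction on its depth, the Hellinger distance obtainable per probe shrinks geometrically along the chain of levels. ■

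**Theorem 8** *There are absolute constants $c_0,\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $k\ge8$ and $\alpha\ge(k/\delta)^{10}$. Suppose a local algorithm makes at most $Q$ probes per query and has accuracy at least $(1-\delta)\,\mathrm{acc}^*$ on all instances with parameters $k$, $\alpha$ and $\beta\le k\alpha$. Then $Q\ge\alpha^{c_0\log k/\delta}$.*

**Proof** By leaving some labels unused, we may assume $k=2^{n+1}$. Let $h$ be the algorithm's hypothesis on the instance of Section 4.2.

Given $x$, probe it, run the algorithm $64\alpha$ times on each $z\in\rho(x)$, and output the smallest empirical frequency of $f(x)$. Each of the at most $\alpha$ frequencies has variance at most $1/(256\alpha)$. So the output differs from $a_h(x)$ by at most $1/16$ in expectation.

The output lies in $[0,1]$, and by Lemma 6 its means on types $(G,n)$ and $(G,n-1)$ differ by at least $1/8$. Lemma 7 gives
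$$1/8\le\sqrt{2(1+64\alpha^2Q)}\;(8\gamma)^{G(n-1)/4}.$$
For small $\delta_0$ we have $8\gamma\le\alpha^{-1/6}$, and hence $1+64\alpha^2Q\ge\alpha^{G(n-1)/12}/128$. Since $G(n-1)=\Omega(\log k/\delta)$, the theorem follows. ■

With eight labels, an additive loss of $\delta$ is a relative loss of at most $8\delta$. This yields the lower bound for the second guarantee.

**Corollary 9** *For $k\ge8$, $\delta\le\delta_0/8$ and $\alpha\ge\delta^{-10}$, accuracy $\mathrm{acc}^*-\delta$ requires $\alpha^{\Omega(1/\delta)}$ probes, even when $\beta\le8\alpha$. The same holds for error $(1+\delta)\,\mathrm{err}^*$.*

These instances have $\beta\le\alpha^2$, so both lower bounds also hold when a posterior sample costs one step. Thus both exponents in Theorem 5 are optimal up to constant factors in the stated ranges. We do not prove a matching bound for $k<8$ or for smaller $\alpha$, and we do not claim that the radius is optimal.

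## Appendix A. Missing proofs

### Proof of Lemma 2

For $g,b>0$ and $\phi=(g-b)/(g+b)$ we have
$$g-b-2b\phi=\frac{(g-b)^2}{g+b}\ge0,\qquad \frac bg-1=-2\phi+\frac{2\phi^2}{1+\phi}\ge-2\phi+\phi^2. \tag{4}$$
The first inequality gives $s_{t+1}-s_t\le\frac{\eta}{2q}(g_t-b_t)$. Summing over $t$ proves (2).

For $|u|\le1/5$, the second derivative of $(1+u/q)^{-q}$ is at most $2(1-|u|)^{-3}\le4$. Hence $(1+u/q)^{-q}\le1-u+2u^2$. Let $S_t=\sum_zs_t^{-q}$, and note that $s_t^{-q}/S_t=p_ts_t/b_t$. Using (1), then $b_t/s_t\le2$, and finally $8\eta\le1$ together with (4), we get
$$\ln\frac{S_{t+1}}{S_t}\le\sum_z\frac{p_ts_t}{b_t}(-u_t+2u_t^2)\le\sum_zp_t(-\eta\phi_t+4\eta^2\phi_t^2)\le\frac\eta2\Big(\sum_z\frac{b_tp_t}{g_t}-1\Big).$$
Summing over $t$ and using $\ln(S_T/S_0)=-q\ln(m_T/\lambda)$ proves (3). ■

### Proof of Theorem 3

Let $h^*$ be optimal, and write $a^*=a_{h^*}$ and $m=m_T$. Expectations are over $x\sim D$. In every round,
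$$E\Big[a^*\sum_z\frac{b_tp_t}{g_t}\Big]\le\sum_z\ \sum_{y:W_t(z,y)>0}h^*(z)(y)\frac{W_t(z,y)}{h_t(z)(y)}\le\sum_zW_t(z)=E[b_t].$$
Averaging over $t$ and applying (3) gives
$$E[\bar b]\ge\mathrm{acc}^*-\theta\,E[a^*\ln(m/\lambda)]. \tag{5}$$

(a) By (2) and Proposition 1, $a_{\bar h}\ge\bar b+\theta(m/2-\lambda)$. Since $\ln(m/2)\le m/2-1$ and $0\le a^*\le1$, we have $a^*\ln(m/\lambda)\le a^*\ln(2/\lambda)+m/2-a^*$. Combining these with (5),
$$\mathrm{acc}(\bar h)\ge(1-\theta\ln(2/\lambda))\,\mathrm{acc}^*+\theta(\mathrm{acc}^*-\lambda).$$

(b) We first show by induction that $\min_zs_t\le1$. If the smallest reserve is $s\le1$, then $b_t\ge s$ and $g_t\le1$. So its next value is at most $s+\frac\eta{2q}(1-s)\le1$.

Let $v=\bar b+\theta(m-1)$. Since $m\le\max_zs_T$, inequality (2) gives $v\le1$. Since $m\le2\min_zs_T\le\min_zs_T+1$, it also gives $v\le a_{\bar h}+\theta$. Hence $(1-a_{\bar h}-\theta)_+\le1-v$. By (5) and $\ln m\le m-1$,
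$$E[v]\ge\mathrm{acc}^*+\theta E[(1-a^*)(m-1)]\ge\mathrm{acc}^*-\theta\,\mathrm{err}^*.\qquad■$$

### Proof of Lemma 4

An *$\epsilon$-estimator* of a number $v$ is a procedure whose output lies in $[-\epsilon,\epsilon]$ and has mean $v$. The *cost* of a procedure is its expected number of steps. Every call uses fresh randomness, so a random number of calls costs at most their expected number times a bound on the cost of one call.

A *track* is a sequence $v_0,v_1,\dots$ of positive numbers. Its $j$th *increment* is $\ln(v_{j+1}/v_j)$. We use three tools.

**Series.** Let $F(v)=\sum_{j\ge1}c_jv^j$ with $|c_j|\le1$, and let $\epsilon\le1/2$. An $\epsilon$-estimator of $v$ yields a $2\epsilon$-estimator of $F(v)$ with two calls in expectation. This is the standard random truncation: draw $J\ge1$ with $\Pr[J=j]=2^{-j}$, and output $c_J2^J$ times the product of $J$ independent estimates. We apply it to $e^v-1$, $\ln(1+v)$ and $q\ln(1+v/q)$.

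**Selection.** Consider a finite collection of tracks $v^i$. Suppose we can draw $i$ proportionally to $v^i_0$ at cost $C_0$. Suppose also that, for each $j<t$, all $j$th increments have $\frac16$-estimators of cost at most $C_{j+1}$. Then we can draw $i$ proportionally to $v^i_t$ at cost $O(R_t)$, where
$$R_t=\sum_{j\le t}2^{t-j}C_j.$$

To see this, apply Series with $e^v-1$ to obtain an unbiased estimate of $v^i_{j+1}/v^i_j$ that lies in $[2/3,4/3]$. This gives a coin, called coin $j$, of bias $\frac34v^i_{j+1}/v^i_j\ge\frac12$. A trial draws $i$ proportionally to $v_0^i$ and flips coins $0,\dots,t-1$ in order, stopping at the first tail. We repeat until a trial sees only heads. The biases telescope, so the accepted index has the required law.

Let $P_j$ be the probability that a trial passes its first $j$ coins. Then $P_t\ge2^{j-t}P_j$. In expectation there are $1/P_t\le2^t$ trials and $P_j/P_t\le2^{t-j}$ flips of coin $j$, which gives the cost bound.

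**Scaling** (Huber, 2016). For fixed $A>1$ and $0<\epsilon<1$, a coin of unknown bias $c\le(1-\epsilon)/A$ yields a coin of bias exactly $Ac$, using a bounded expected number of flips and operations.

Let $S_t(x)=\sum_zs_t^{-q}$ and $S'_t(x)=\sum_zs_t^{-q-1}$. By induction on $t$, we construct estimators for the $t$th increments of the following tracks.

| Track | $s$, $s^{-q}$ | $s^{-q-1}$ | $S$ | $S'$ | $b$ | $w$ | $b(x)w(x',z)$ |
|---|---|---|---|---|---|---|---|
| $\epsilon$ | $8\eta$ | $16\eta$ | $32\eta$ | $64\eta$ | $96\eta$ | $176\eta$ | $272\eta$ |

Each will cost at most $C_{t+1}=O(R_t)$, where $C_0=O(\alpha^2/\lambda)$. Since $272\eta<1/6$, the induction hypothesis allows Selection at time $t$ among any of these tracks. Fix a pair $(x,z)$.

*A coin $X$ of bias $g_t/(g_t+b_t)$.* Select among two sets of tracks. The first consists of $w(x',z)$ for all $x'\in\rho^{-1}(z)$ with $f(x')=f(x)$. The second consists of $b(x)w(x',z)$ for all $x'\in\rho^{-1}(z)$. Their totals at time $t$ are $g_tW_t(z)$ and $b_tW_t(z)$. Let $X$ indicate that the selected track is in the first set.

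For the draw at time 0, take a posterior sample $x'$ and choose one of the two sets uniformly. Accept with probability $\mathbf 1[f(x')=f(x)]/|\rho(x')|$ for the first set and $\lambda/|\rho(x')|$ for the second, and repeat until acceptance. An attempt succeeds with probability at least $\lambda/(2\alpha)$ and takes $O(\alpha)$ steps, in agreement with $C_0$.

*A coin $Y$ of bias $b_t/(4s_t)$.* The tracks $b(x)$ and $s(x,z)$ both start at $\lambda$. Selecting between them gives a coin of bias $c=b_t/(b_t+s_t)$, and $c\le2/3$ by Proposition 1. Scaling gives a coin of bias $5c/4$. Draw $J\ge1$ with $\Pr[J=j]=\frac14(4/5)^j$, and let $Y=1$ if $J$ flips of the scaled coin are all heads. The bias of $Y$ is $\frac14\sum_{j\ge1}c^j=b_t/(4s_t)$.

*The reserves.* For independent $X$ and $Y$, the variable $4\eta(2X-1)Y$ has mean $u_t$. Series gives an $8\eta$-estimator of $q\ln(1+u_t/q)$. By (1), multiplying it by $1/q$, $-1$ and $-(q+1)/q$ handles $s$, $s^{-q}$ and $s^{-q-1}$.

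*The sums.* Select $z\in\rho(x)$ proportionally to $s_t^{-q}$; at time 0 this draw is uniform. Then estimate $s_{t+1}^{-q}/s_t^{-q}-1$ by Series. The result is a $16\eta$-estimator of $S_{t+1}/S_t-1$, and Series with $\ln(1+v)$ handles $S$. The track $S'$ is treated in the same way.

*The products.* We have $b=S/S'$ and $w=D\,b\,s^{-q-1}/S'$. So the remaining increments are sums and differences of increments already estimated.

Each construction uses a bounded expected number of selections at time $t$, which completes the induction. Therefore $R_{t+1}=2R_t+C_{t+1}=O(R_t)$ with an absolute constant, and $R_T\le2^{O(T)}C_0$.

To sample from $\bar h(z)$, choose $t<T$ uniformly, select $x'$ proportionally to $w_t(x',z)$, and output $f(x')$. Here the draw at time 0 accepts a posterior sample with probability $1/|\rho(x')|$. By induction, estimating the $t$th increments of the tracks of $x$ stays within distance $2t+2$ of $x$. This gives the radius bound. ■

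### Proof of Theorem 5

(a) Take $\lambda=1/k$ and $1/\theta=\lceil2\ln(2k)/\delta\rceil$, so that $T=4000q/\theta=O(\log k\log\alpha/\delta)$. By Theorem 3(a), $\mathrm{acc}(\bar h)\ge(1-\delta/2)\,\mathrm{acc}^*$.

Run the sampler of Lemma 4, and output an arbitrary label if it exceeds $2k/\delta$ times its cost bound. By Markov's inequality this loses at most $\delta/(2k)\le\frac\delta2\mathrm{acc}^*$ in accuracy. The number of steps is $2^{O(T)}=\alpha^{O(\log k/\delta)}$.

(b) Take $\lambda=1$ and $1/\theta=\lceil20/\delta\rceil$, so that $T=O(\log\alpha/\delta)$.

*A crude bound.* Here $w_0(x,z)=D(x)/|\rho(x)|$. As in Cover and Hart (1967),
$$\mathrm{err}(h_0)\le\alpha\sum_{x,z}w_0(1-g_0)=\alpha\sum_zW_0(z)\Big(1-\sum_yh_0(z)(y)^2\Big)\le2\alpha\sum_zW_0(z)\Big(1-\max_yh_0(z)(y)\Big).$$
The last sum is the least possible error against an adversary who corrupts uniformly at random, so it is at most $\mathrm{err}^*$. The increments of $w$ have absolute value at most $176\eta<\ln2$, and hence $1-g_t\le4^t(1-g_0)$. It follows that $\mathrm{err}(\bar h)\le2\alpha4^T\mathrm{err}^*$.

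*The prediction.* Draw $M=\alpha4^T/\theta^2$ independent labels from $\bar h(z)$, and find a most frequent label. Change $2\theta M$ of the other draws to this label, or all of them if there are fewer. Output a uniformly random entry of the resulting list.

Fix $x\in\rho^{-1}(z)$. Let $\ell=1-\bar g(x,z)$, and let $L$ be the fraction of the original draws that differ from $f(x)$. If $L<1/2$, the final fraction of wrong entries is $(L-2\theta)_+$. Otherwise it is at most $L+2\theta\le(1+10\theta)(L-2\theta)$, because $\theta\le1/20$. Moreover,
$$(L-2\theta)_+\le(\ell-\theta)_++\frac{(L-\ell)^2}{4\theta},\qquad E[(L-\ell)^2]\le\frac\ell M.$$
So the prediction is wrong with probability at most $(1+10\theta)\big((\ell-\theta)_++\ell/(4\theta M)\big)$, which is increasing in $\ell$. Maximize over $z\in\rho(x)$ and average over $x$. By Theorem 3(b) and the crude bound, the error is at most
$$(1+10\theta)(1+\theta+\theta/2)\,\mathrm{err}^*\le(1+13\theta)\,\mathrm{err}^*.$$

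*Worst-case time.* Stop after $2\alpha^2/\theta$ times the cost bound, and in that case output the label of a fresh posterior sample. Since $w_0\le D\le\alpha w_0$, this label differs from $f(x)$ with probability at most $\alpha(1-g_0(x,z))$. Stopping therefore adds at most $\frac{\theta}{2\alpha^2}\cdot\alpha\,\mathrm{err}(h_0)\le\theta\,\mathrm{err}^*$ to the error. The total is at most $(1+\delta)\,\mathrm{err}^*$, and the number of steps is $2^{O(T)}=\alpha^{O(1/\delta)}$. ■

### Proof of Lemma 6

Call $h(z)(y)$ the *value* of slot $y$ of $z$. Fix a family, a kind if it is a link family, and a slot type $(j,i)$ that occurs there. Let $l=i$, or let $l=i+1$ if $i\le n-2$. We claim that these slots have average value at least $\bar a_{j,l}-O(\gamma)$.

Consider the edges between these slots and the inputs of type $(j,l)$, counted with multiplicity. On each edge, the value of the slot is at least the $a_h$ of the input. The number $B$ of such edges at a uniformly random slot, or at a uniformly random input, is binomial with mean $\Omega(d\gamma^3)=\Omega(\gamma^{-2})$. Thus $E|B/E[B]-1|=O(\gamma)$. On either side, the edge-weighted average of a $[0,1]$-valued function is therefore within $O(\gamma)$ of its plain average. This proves the claim.

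Put $\xi_{j,i}=k\bar a_{j,i}$, and define
$$e_j=1-\sum_i\pi(i)\xi_{j,i},\qquad\nu_j=1-\xi_{j,0},\qquad\mu_j=2^{-n}(\xi_{j,n}-\xi_{j,n-1}).$$
The values at each $z$ sum to at most 1. We apply the claim three times: to inner family $j$ with $l=i$; to the same family with $l=i+1$ wherever allowed; and to kind I of link family $j$ with $l=i$. For some $\zeta=O(k\gamma)=O(\delta^2)$, this gives
$$e_j\ge-\zeta,\qquad\sum_{i\le n-2}\pi(i)(\xi_{j,i+1}-\xi_{j,i})\le e_j+\zeta,\qquad\frac{(1-e_j+\mu_j)+(1-\nu_{j+1})}2\le1+\zeta.$$
Since $\sum_{l>i}\pi(l)=\pi(i)$ for $i<n$, summation by parts yields
$$1-e_j=\xi_{j,0}+\sum_{i\le n-2}\pi(i)(\xi_{j,i+1}-\xi_{j,i})+\mu_j.$$
Therefore $\nu_j\le\mu_j+2e_j+\zeta$ for all $j$, and $\mu_j\le\nu_{j+1}+e_j+2\zeta$ for $j<G$. Chaining these inequalities and using $e_G\ge-\zeta$, we obtain $\nu_1\le\mu_G+3\sum_j(e_j+\zeta)$.

Now $\mathrm{acc}(h)=(1\pm O(n\gamma))V/(kG)$, where
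$$V=\sum_{j,i}c(j,i)\pi(i)\xi_{j,i}=G-\sum_je_j+\frac{\nu_1-e_1}3\le G+\frac{\mu_G}3+(G+1)\zeta.$$
Compare this with the hypothesis that gives value $1/2$ to both level-$n$ slots of every corrupted input. Inputs of level $n$ belong only to slots of level $n$. So that hypothesis has $\xi_{j,n}=2^n$ for every $j$, and its $V$ is at least $G+1/3$.

A hypothesis as in the lemma thus has
$$V\ge(1-\delta-O(\delta^2))(G+1/3)\ge G+1/3-1/10-O(\delta).$$
For small $\delta$ this forces $\mu_G\ge1/2$. Finally, $\mu_G=2(\bar a_{G,n}-\bar a_{G,n-1})$. ■

### Proof of Lemma 7

**Reduction to a tree.** The *tree* of an input with label $y$ and type $a$ is defined recursively. The input has $d$ independent *branches* in each family involving its group, with one fewer in the family of its parent, if it has one. A branch draws a pattern from the incidence law conditioned on $(y,a)$. It then draws $d$ independent members for each slot, with one fewer for slot $y$, and each member has its own tree.

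Reveal the random matchings as the algorithm probes. With $Q$ fixed and $N\to\infty$, no vertex is reached by two different edges except with probability $o(1)$. Each new profile has, up to $o(1)$, the law it has in the tree. Names carry no information. A probe of an unseen name, or a draw from $D$, starts an independent tree that the algorithm could simulate by itself.

It therefore suffices to bound deterministic decision trees of depth $Q$ that query the tree truncated after $Q$ generations. We encode the truncated tree as a string indexed by paths from the root. An entry gives the group, label and weight of an uncorrupted input, or the family of a corrupted one. It is blank if the path does not exist.

**Hellinger distance per query.** Let $P,P'$ be laws on strings. For a node $v$ of a decision tree, let $A(v)=\sqrt{P(v)P'(v)}$, where $P(v)$ is the probability of reaching $v$. Set
$$H=1-\sum_{v\text{ leaf}}A(v)=\sum_{v\text{ internal}}\Big(A(v)-\sum_{v'\text{ child of }v}A(v')\Big).$$
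Let $\kappa(P,P')$ be the least $\kappa\ge0$ such that $H\le\kappa\sum_{v\text{ internal}}A(v)$ for every decision tree, and let $K=\kappa^2$. Clearly $K\le1$ and $K(P,P)=0$. The values $A(v)$ at each depth sum to at most 1. So a decision tree of depth $Q$ achieves total variation distance at most $\sqrt{2H}\le\sqrt{2Q}\,K^{1/4}$.

For probability vectors $r,r'$ we have three rules:

- (K1) $K(P_1\times P_2,\,P_1'\times P_2')\le\max_iK(P_i,P_i')$.
- (K2) $K(\sum_ir_iP_i,\,\sum_ir_iP_i')\le\max_iK(P_i,P_i')$.
- (K3) $K(\sum_ir_iP_i,\,\sum_jr'_jP_j')\le\sum_{i,j}r_ir_j'K(P_i,P_j')$.

For (K1), write $A=A_1A_2$ according to the two blocks of the string. At each node $v$ that queries block 2, keep a single child $v'$ with probability $A_2(v')/A_2(v)$, and make $v$ a leaf with the remaining probability. These probabilities sum to at most 1 by Cauchy–Schwarz. The result is a random decision tree on block 1 that contains each node $v$ with probability $A_2(v)$. Apply the definition of $\kappa(P_1,P_1')$ and take expectations. The nodes that query block 1 then contribute to $H$ at most $\kappa(P_1,P_1')$ times the sum of their values $A(v)$. The same holds for block 2.

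For (K2), Cauchy–Schwarz gives $A\ge\sum_ir_iA_i$, where the subscript refers to the pair $(P_i,P_i')$. Hence $H\le\sum_ir_iH_i\le(\max_i\kappa_i)\sum_{v\text{ internal}}A(v)$.

For (K3), it suffices to mix one argument at a time. Let the subscript refer to the pair $(P_i,P')$. Then $A^2=\sum_ir_iA_i^2$, and
$$H\le\sum_ir_iH_i\le\sum_{v\text{ internal}}\sum_ir_i\kappa_iA_i(v)\le\Big(\sum_ir_i\kappa_i^2\Big)^{1/2}\sum_{v\text{ internal}}A(v).$$

**Coupling the patterns.** The *stage* of type $(j,i)$ is $(j-1)(n-1)+i$. For an integer $\sigma\ge0$, call two types *$\sigma$-alike* if they are equal, or if they lie in the same group and both have stage at least $\sigma$. The *blur* of a pattern replaces each type by its class under this relation.

Given the blur, the level of any slot has law $\pi$ restricted to its class. This is immediate for an inner family. For link family $j$ there are two cases.

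- If $\sigma\le j(n-1)$, both kinds have the same number of slots in each class. The kind is then independent of the blur, and averaging over the kinds gives the proportions $\pi$.
- If $\sigma>j(n-1)$, any class with more than one type consists of positive levels of group $j+1$. These occur only in kind II, in the proportions $\pi$.

By Bayes' rule, conditioning slot $y$ on either of two $\sigma$-alike types gives the same law of the blur. So the two conditional patterns can be coupled to be $\sigma$-alike in every slot.

**The induction.** Let $\omega=8\gamma$. We claim that, for every $\sigma$, the trees of two $\sigma$-alike types have $K\le\omega^\sigma$. Here the two trees have the same label, the same parent family if any, and the same number of generations.

The claim is trivial for $\sigma=0$ and for equal types. For $\sigma\ge1$ the root entries agree, since type $(1,0)$ has stage 0. This settles trees consisting of the root alone. Assume the claim for trees with one generation fewer.

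*Members.* Take two distinct $\sigma$-alike slot types, with levels $i<i'$. Their member laws both give probability $\gamma$ to each level below $i$. Conditioned on level at least $i$, both are supported on mutually $\sigma$-alike types, and both give probability at least $\gamma$ to level $i$. Two independent conditional draws therefore coincide with probability at least $\gamma^2$. By (K3) and then (K2), the trees of random members of the two slots satisfy
$$K\le(1-\gamma^2)\,\omega^\sigma. \tag{6}$$
This also holds for equal slot types, where $K=0$.

*Branches.* Given the type of the root's own slot, a branch is independent of the root's type. By the coupling of patterns, (K1) and (K2), the bound (6) holds for two branches conditioned on $\sigma$-alike types of that slot.

*Inputs.* Let the two roots have distinct $\sigma$-alike types, with $\sigma\ge1$. In a branch of an input of level $l$, the input's own slot has level at least $l-1$. For $l\ge1$, it has level exactly $l-1$ with probability at most $\gamma^3\pi(l-1)/\tilde\pi(l)\le4\gamma^3$. So independent own-slot types for the two roots are always $(\sigma-1)$-alike, and they are $\sigma$-alike except with probability at most $8\gamma^3$. By (K3), corresponding branches satisfy
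$$K\le(1-\gamma^2)\,\omega^\sigma+8\gamma^3\omega^{\sigma-1}=\omega^\sigma.$$
The branches are independent, so (K1) completes the induction.

The types $(G,n-1)$ and $(G,n)$ are $G(n-1)$-alike. Their trees therefore have $K\le(8\gamma)^{G(n-1)}$, which gives the stated bound. ■
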